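\documentclass[12pt,a4paper,3p]{elsarticle}

\usepackage{amsmath,amsfonts,amssymb,bm}
\usepackage{url}
\usepackage{hyperref}

\newdefinition{example}{Example}[section]
\newdefinition{setting}{Setting}[section]
\newdefinition{case}{Case}[section]
\newdefinition{rem}{Remark}[section]
\newdefinition{defn}{Definition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{assum}{Assumption}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newproof{proof}{Proof}

\numberwithin{equation}{section}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\abs}[1]{\left\vert#1\right\vert}
\newcommand{\seq}[1]{\left\langle#1\right\rangle}
\newcommand{\E}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\PP}[1]{\mathbb{P}\left[#1\right]}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\Tr}{\mathrm{Tr}}
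\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Clip}{\mathrm{Clip}}
\newcommand{\dist}{\mathrm{dist}}

\begin{document}
\begin{frontmatter}
\title{Empirical risk minimization without the curse of dimensionality for Kolmogorov equations of light-tailed polynomial diffusions on convex sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Empirical risk minimization (ERM) over clipped ReLU networks is known to overcome the curse of dimensionality for heat and Black--Scholes equations. The proofs do not apply to the Heston, Wishart and Wright--Fisher models, whose diffusion coefficients are degenerate square roots. We treat linear Kolmogorov equations with an affine drift and a diffusion matrix of degree at most two, posed on any invariant closed convex set that contains a ball. We assume that the linear flow of the drift is bounded and that the integrated variance has exponential tails. The initial function must have a moment of some order $p>1$, and its truncations must be locally Lipschitz and approximable by ReLU networks. If the constants in these assumptions are polynomial in the dimension, then the network size, the sample size and the number of time steps per simulated sample are polynomial in the dimension and in the reciprocals of the accuracy and the failure probability. No ellipticity, Feller condition or pathwise uniqueness is needed. The tail condition follows from the other conditions for every affine diffusion. On compact state spaces the flow and tail conditions are both automatic, and the bounds are also polynomial in the time horizon and in the coefficients. The proof truncates the initial function by a polynomial in the integrated variance, and then obtains derivative bounds from Markov's inequality for polynomials. Applications include basket calls and calls on the maximum in multi-asset Heston and Wishart models, where the payoff may have infinite variance.
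\end{abstract}
\end{frontmatter}

\section{Introduction}

The solution of a linear Kolmogorov partial differential equation (PDE) is a regression function: it is the mean of the initial function at the endpoint of a diffusion, given the starting point. Beck et al.~\cite{Beck} therefore proposed to solve such equations by empirical risk minimization (ERM) over neural networks. When the drift $\mu$ and the diffusion coefficient $\sigma$ are affine, Grohs et al.~\cite{Grohs} constructed approximating networks of polynomial size, and Berner et al.~\cite{Berner} showed that polynomially many samples suffice for bounded initial functions. Xiao and Wang~\cite{XiaoWang} allowed polynomial growth under a tail condition on the diffusion. They verified this condition for heat and Black--Scholes equations, and pointed out that it often fails elsewhere.

Many standard models of finance and population genetics lie outside this theory. In the Heston model~\cite{Heston}, the Wishart model~\cite{DaFonseca} and the Wright--Fisher model~\cite{Ethier}, it is the diffusion matrix $A=\sigma\sigma^{*}$ that is a polynomial, and $\sigma$ has square-root singularities on the boundary of the state space. These models are polynomial diffusions~\cite{CKT,FL}, which means that $\mu$ has degree at most one and $A$ has degree at most two. Their paths are not affine in the starting point, and their generators are not uniformly elliptic. Moreover, a Heston price can have infinite variance~\cite{AP}. In that case the tail condition of \cite{XiaoWang} fails, and the quadratic risk of a call option is infinite.

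Approximation results for nonlinear coefficients, such as \cite{JSW,RZ,GS}, emulate an Euler scheme and estimate its pathwise error. They need Lipschitz or monotonicity conditions with constants that do not depend on the dimension. Biagini et al.~\cite{BGW} applied this method to a high-dimensional Heston model that is stopped before the variance approaches zero, and treated the unstopped model by a limit argument. The pathwise method has an inherent limitation. For a square-root process with Feller index below one, no scheme based on equidistant Brownian increments has a strong order larger than that index~\cite{HJ}. Weak rates are known for particular models in a fixed dimension. There are splitting schemes for affine and Wishart processes with smooth test functions~\cite{Alfonsi,AA}, Euler schemes for the Heston model with a rate that depends on the Feller index~\cite{MN}, and schemes for polynomial diffusions on the unit ball with sufficiently strong mean reversion~\cite{NTY,HT}. We are not aware of a bound that is polynomial in the dimension for general affine diffusions, or for general polynomial diffusions on a convex body.

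In this paper we prove such bounds. The state space may be any invariant closed convex set that contains a ball. We assume that the linear flow of the drift is bounded and that the integrated variance $\int_{0}^{T}\Tr A(S_{t})\,dt$ has exponential tails. One number $\kappa$ bounds the dimension, the time horizon, the coefficients and the constants in these conditions. Theorem~\ref{thm:weak} shows that a regularized Euler scheme with $(\kappa/\varepsilon)^{C}$ steps has weak error at most $\varepsilon$ on bounded Lipschitz test functions. The exponent $C$ is an absolute constant, and the scheme uses no information on the state space except one interior point. Suppose also that the initial function has a moment of order $p>1$, and that its truncations are locally Lipschitz and approximable by networks, with polynomial bounds. Then Theorem~\ref{thm:approx} gives uniformly accurate networks of polynomial size, and Theorem~\ref{thm:total} shows that ERM needs polynomially many samples. Here the exponents also depend on $p$ and on the degree of those polynomial bounds.

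The tail condition follows from the other conditions whenever $A$ grows at most linearly on the state space. This is the growth condition under which Filipovi\'c and Larsson~\cite[Theorem 4.2]{FL} prove uniqueness in law, and it includes all affine diffusions. On a compact state space the flow condition is automatic as well. There the cost is polynomial in the time horizon and in the size of the coefficients, whereas Gronwall's lemma gives exponential factors even for Lipschitz equations.

The proof uses no regularity theory for the PDE. The Kolmogorov semigroup does not increase the degree of a polynomial, and on a compact state space it does not increase the supremum norm. Markov's inequality for polynomials then bounds all derivatives in terms of the degree. On an unbounded state space this argument fails, because polynomial approximation under two-sided exponential tails converges only at a logarithmic rate~\cite{Lubinsky}. Truncation by an indicator function, as in \cite{XiaoWang}, would destroy the polynomial structure. Our main step is to add the integrated variance as a new coordinate and to truncate by a polynomial in this coordinate. The new coordinate is nonnegative, so the cutoff lies near the endpoint of an interval, where polynomials can change quadratically faster than in the interior. After this cutoff the diffusion has Gaussian moment bounds, and a polynomial degree is enough.

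Several ingredients are classical. The moment formula is from \cite{CKT,FL}, and the analysis of weak errors through the backward equation goes back to \cite{TT}. The squared distance to a set is a standard tool in stochastic viability~\cite{BPQR}. Binomial amplification and the control of an approximating polynomial outside its interval are familiar from \cite{DGJSV}. The passage from a scheme to a network follows \cite{Grohs,JSW}.

Section~\ref{sec:back} introduces the equations, the networks and the polynomial inequalities that we need. Section~\ref{sec:main} bounds the generalization, discretization and approximation errors, combines them, and verifies the assumptions for the models above. Section~\ref{sec:conclusion} discusses the scope of the results.

\section{Background Knowledge}\label{sec:back}

\subsection{Polynomial diffusions and empirical risk minimization}

We write $\norm{\cdot}$ for the Euclidean norm of a vector and the operator norm of a matrix, $\norm{\cdot}_{HS}$ for the Hilbert--Schmidt norm, and $\Ball_{r}$ for the closed ball of radius $r$ about the origin. For a random vector $V$ we put $\norm{V}_{L^{n}}=\E{\norm{V}^{n}}^{1/n}$.

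\begin{setting}[Polynomial Kolmogorov equation]\label{set:pde}
Let $d\in\N$ and $T\in(0,\infty)$, and let $E\subseteq\R^{d}$ be closed and convex. Let $\mu(x)=b+Bx$. Let $A(x)$ be a symmetric $d\times d$ matrix whose entries are polynomials in $x\in\R^{d}$ of degree at most two. Assume that $A(x)$ is positive semidefinite for $x\in E$, and put $\sigma(x)=A(x)^{1/2}$ there. Assume that for every $x\in E$ the equation
\begin{equation}\label{eq:sde}
S^{x}_{t}=x+\int_{0}^{t}\mu(S^{x}_{s})\,ds+M^{x}_{t},\qquad M^{x}_{t}=\int_{0}^{t}\sigma(S^{x}_{s})\,dW_{s},
\end{equation}
has a weak solution with values in $E$. Its integrated variance is
$$I^{x}_{t}=\int_{0}^{t}\Tr A(S^{x}_{s})\,ds.$$
For an initial function $\varphi:\R^{d}\to\R$, we consider the Feynman--Kac solution $f(x,t)=\E{\varphi(S^{x}_{t})}$ of
\begin{equation}\label{eq:pde}
\partial_{t}f=\tfrac12\Tr\left(A(x)\nabla_{x}^{2}f\right)+\seq{\mu(x),\nabla_{x}f},\qquad f(x,0)=\varphi(x),\qquad x\in E.
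\end{equation}
\end{setting}

The choice of the symmetric square root is no restriction, since the martingale problem depends only on $\mu$ and $A$. The pair $(S^{x},I^{x})$ has the generator
$$G=\tfrac12\Tr\left(A(x)\nabla_{x}^{2}\right)+\seq{\mu(x),\nabla_{x}}+\Tr A(x)\,\partial_{y}$$
in the variables $(x,y)\in\R^{d}\times\R$. Let $\mathcal{P}_{n}$ be the span of the monomials $x^{\alpha}y^{j}$ with $\abs{\alpha}+2j\leq n$. Then $G\mathcal{P}_{n}\subseteq\mathcal{P}_{n}$, so $e^{tG}$ is defined on this finite-dimensional space. The moment formula of \cite{CKT,FL} takes the following form.

\begin{lem}\label{lem:moment}
For every $F\in\mathcal{P}_{n}$, $x\in E$, $y\in\R$ and $t\in[0,T]$,
$$(e^{tG}F)(x,y)=\E{F(S^{x}_{t},y+I^{x}_{t})}.$$
\end{lem}
\begin{proof}
By It\^o's formula, $s\mapsto(e^{(t-s)G}F)(S^{x}_{s},y+I^{x}_{s})$ is a local martingale. Since $\mu$ and $\sigma$ grow at most linearly, $\sup_{s\leq T}\norm{S^{x}_{s}}$ has finite moments of all orders. Hence the local martingale is a martingale. $\square$
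\end{proof}

\begin{defn}[Clipped ReLU networks]
Let $a=(a_{0},\dots,a_{L})\in\N^{L+1}$. A ReLU network with architecture $a$ is a composition of affine maps $\R^{a_{l-1}}\to\R^{a_{l}}$, $l=1,\dots,L$, where $\max\{\cdot,0\}$ is applied to every coordinate between consecutive maps. It has $P(a)=\sum_{l}a_{l}(a_{l-1}+1)$ parameters. We say that its \emph{size} is at most $s$ if $P(a)\leq s$ and all parameters lie in $[-s,s]$. Put
$$\Clip_{D}(z)=\max\{-D,\min\{z,D\}\}.$$
For $a_{0}=d$ and $a_{L}=1$, the class $\mathcal{N}_{a,R,D}$ consists of the functions $\Clip_{D}\circ\Phi$, where $\Phi$ has architecture $a$ and parameters in $[-R,R]$.
\end{defn}

We use three known facts about networks. In the first two, $C$ is an absolute constant.
\begin{enumerate}
\item[(N1)] A function built from $n$ networks of size at most $s\geq2$ by composition, parallel evaluation and addition is a network of size at most $(ns)^{C}$. Intermediate values are passed on through $z=\max\{z,0\}-\max\{-z,0\}$, so the weights do not multiply; see \cite[Section II]{EPGB}.
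\item[(N2)] For $\Lambda\geq2$ and $\gamma\in(0,1/2)$, a network of size at most $C\log(\Lambda/\gamma)$ approximates the product of two numbers in $[-\Lambda,\Lambda]$ with error at most $\gamma$; see \cite{Yarotsky} and \cite[Proposition III.3]{EPGB}.
\item[(N3)] For $\kappa,R\geq1$ and $\gamma\in(0,1)$, the class $\mathcal{N}_{a,R,D}$ has a $\gamma$-net in $C([-\kappa,\kappa]^{d})$ whose cardinality has logarithm at most
$$P(a)\log\left(4\kappa P(a)^{2}/\gamma\right)+P(a)^{2}\log\left(RP(a)\right).$$
This follows from \cite[Proposition 2.8]{Berner}.
\end{enumerate}

\begin{setting}[Empirical risk minimization]\label{set:erm}
Let $\mathcal{X}\subseteq E$ be compact and nonempty. Let $X$ be an input with an arbitrary law $\nu$ on $\mathcal{X}$, and let $Y$ be a real label. Given independent copies $(X_{i},Y_{i})$, $i=1,\dots,m$, of $(X,Y)$ and a class $\mathcal{H}=\mathcal{N}_{a,R,D}$, we denote by $f_{m,\mathcal{H}}$ any minimizer over $g\in\mathcal{H}$ of
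$$\mathcal{E}_{m}(g)=\frac1m\sum_{i=1}^{m}\left(g(X_{i})-Y_{i}\right)^{2}.$$
The labels are called \emph{exact} if, given $X=x$, the label $Y$ has the law of $\varphi(S^{x}_{T})$.
\end{setting}

Minimizers exist because the parameter set is compact. The setting of \cite{Beck,Berner,XiaoWang} is the case of exact labels and the uniform law on a hypercube.

\subsection{Inequalities for polynomials}

The following classical results can be found in \cite{DL}.
\begin{enumerate}
\item[(P1)] Markov's inequality. A univariate polynomial $q$ of degree at most $k$ satisfies $\max_{[0,1]}\abs{q'}\leq2k^{2}\max_{[0,1]}\abs{q}$.
\item[(P2)] Chebyshev's growth bound. If $q$ has degree at most $k$ and $\abs{q}\leq1$ on $[-1,1]$, then $\abs{q(s)}\leq(2\abs{s})^{k}$ for $\abs{s}\geq1$.
\item[(P3)] Jackson's kernel. For $n\in\N$ there is an even nonnegative trigonometric polynomial $K_{n}$ of degree at most $n$ with $\int_{-\pi}^{\pi}K_{n}(s)\,ds=1$ and $\int_{-\pi}^{\pi}\abs{s}K_{n}(s)\,ds\leq C/n$, where $C$ is absolute.
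\end{enumerate}

We need two multivariate consequences. The first is essentially Wilhelmsen's inequality~\cite{Wilhelmsen}.

\begin{lem}\label{lem:markov}
Let $\mathcal{K}$ be a compact convex subset of a Euclidean space that contains a ball of radius $1/\kappa$. Let $F$ be a polynomial of degree at most $k$, where $k\geq1$. At every point within distance $(2\kappa k^{2})^{-1}$ of $\mathcal{K}$, every partial derivative of $F$ of order $j\geq0$ is bounded in absolute value by $3(2\kappa k^{2})^{j}\max_{\mathcal{K}}\abs{F}$.
\end{lem}
\begin{proof}
Let $z_{*}$ be the centre of the ball, let $z\in\mathcal{K}$, and let $v$ be a unit vector. Applying (P1) on the two segments from $z$ to $z_{*}\pm v/\kappa$ gives
$$\abs{\seq{\nabla F(z),z_{*}\pm v/\kappa-z}}\leq2k^{2}\max_{\mathcal{K}}\abs{F}.$$
Subtracting, we obtain $\max_{\mathcal{K}}\abs{\partial_{v}F}\leq2\kappa k^{2}\max_{\mathcal{K}}\abs{F}$, and this inequality can be iterated. For $0\leq s\leq(2\kappa k^{2})^{-1}$, Taylor's formula now gives $\abs{F(z+sv)}\leq\sum_{i\geq0}\frac{1}{i!}\max_{\mathcal{K}}\abs{F}\leq3\max_{\mathcal{K}}\abs{F}$. The same bound applies to each derivative of $F$. $\square$
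\end{proof}

Let $\mathrm{BL}$ be the set of $1$-Lipschitz functions $g:\R^{d}\to[-1,1]$.

\begin{lem}\label{lem:jackson}
There is an absolute constant $C_{0}\geq1$ with the following property. For $g\in\mathrm{BL}$, $r>0$ and every integer $k\geq d$, there is a polynomial $q$ of degree at most $k$ such that
$$\abs{q}\leq1\ \text{ and }\ \abs{q-g}\leq C_{0}d^{2}r/k\ \text{ on }\Ball_{r},\qquad\abs{q(x)}\leq(2\norm{x}/r)^{k}\ \text{ for }\norm{x}\geq r.$$
\end{lem}
\begin{proof}
Convolve $g(r\cos s_{1},\dots,r\cos s_{d})$ in each variable with $K_{n}$, where $n=\lfloor k/d\rfloor\geq k/(2d)$. The result is even in each variable. It therefore equals $q(r\cos s_{1},\dots,r\cos s_{d})$ for a polynomial $q$ of degree at most $dn\leq k$. By (P3), $\abs{q}\leq1$ and $\abs{q-g}\leq Cdr/n$ on $[-r,r]^{d}$. The last bound is (P2) on lines through the origin. $\square$
\end{proof}

\section{Main Results}\label{sec:main}

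All bounds are stated for a single equation, in terms of one number $\kappa$. For a family of equations in which $\kappa$ grows polynomially in $d$, and the exponents $p$ and $c$ below are fixed, they show that the curse of dimensionality is absent.

\begin{assum}\label{ass:model}
Assume Setting \ref{set:pde}. There is $\kappa\geq\max\{2,d,T\}$ such that the following conditions hold.
\begin{enumerate}
\item[(i)] Size condition: $\norm{b}$, $\norm{B}$ and the absolute values of the coefficients of all entries of $A$ are at most $\kappa$. The set $E$ contains the ball of radius $1/\kappa$ about a point $x_{*}\in\Ball_{\kappa}$.
\item[(ii)] Flow condition: $\norm{e^{tB}}\leq\kappa$ for all $t\in[0,T]$.
\item[(iii)] Tail condition: $\norm{I^{x}_{T}}_{L^{n}}\leq\kappa n(1+\norm{x}^{2})$ for all $x\in E$ and $n\in\N$.
\end{enumerate}
\end{assum}

\begin{assum}\label{ass:payoff}
The compact set $\mathcal{X}$ is contained in $E\cap\Ball_{\kappa}$. There are $p\in(1,2]$ and $c\geq1$ such that the following conditions hold.
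\begin{enumerate}
\item[(i)] Moment condition: $\E{\abs{\varphi(S^{x}_{T})}^{p}}\leq\kappa$ for all $x\in\mathcal{X}$.
\item[(ii)] Approximation condition: for every $H\geq\kappa$, the function $\varphi_{H}=\Clip_{H}\circ\varphi$ is $H^{c}$-Lipschitz on $\Ball_{H}$, and there is a network $\Psi_{H}$ of size at most $H^{c}$ with $\abs{\Psi_{H}-\varphi_{H}}\leq1/H$ on $\Ball_{H}$.
\end{enumerate}
\end{assum}

\begin{rem}
The tail condition is the moment form of an exponential tail bound. By Lemma \ref{lem:moment}, it depends only on the coefficients and not on the choice of a solution. Assumption \ref{ass:payoff} permits exponential growth of $\varphi$, which is needed when the coordinates are logarithms of prices.
\end{rem}

Both assumptions remain true if $\kappa$ is increased. After replacing $(\mu,A,\kappa)$ by $(T\mu,TA,\kappa^{2})$, we may assume $T=1$. We use this normalization in Sections \ref{sec:disc}--\ref{sec:est}. The letter $C$ denotes a constant that may change from line to line. It is absolute unless a dependence on $p$ or $c$ is stated. Since $\kappa\geq2$, constant factors can be absorbed into powers of $\kappa$.

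\subsection{Generalization error}

We first adapt the truncation argument of \cite{XiaoWang} to labels that may have infinite variance. The point is that the squares $Y_{i}^{2}$ do not affect the minimizer.

\begin{prop}\label{prop:gen}
Assume Setting \ref{set:erm} with $\mathcal{X}\subseteq\Ball_{\kappa}$ and $\kappa,R,D\geq2$. Let $p\in(1,2]$, $M_{p}\geq2$ and $\E{\abs{Y}^{p}}\leq M_{p}$, and suppose that $f^{*}(x)=\E{Y\mid X=x}$ is bounded. There is a constant $C$, depending only on $p$, such that for $\varepsilon,\varrho\in(0,1)$ and
$$m\geq\left(\frac{DM_{p}}{\varepsilon\varrho}\right)^{C}P(a)^{2}\log\left(\kappa RP(a)\right),$$
with probability at least $1-\varrho$ every minimizer satisfies
$$\norm{f_{m,\mathcal{H}}-f^{*}}_{L^{2}(\nu)}^{2}\leq\min_{g\in\mathcal{H}}\norm{g-f^{*}}_{L^{2}(\nu)}^{2}+\varepsilon.$$
\end{prop}
\begin{proof}
Put $\mathcal{L}(g)=\E{g(X)^{2}-2g(X)Y}$, and let $\mathcal{L}_{m}(g)$ be the corresponding sample mean. The difference $\mathcal{E}_{m}(g)-\mathcal{L}_{m}(g)$ does not depend on $g$, and
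$$\mathcal{L}(g)=\norm{g-f^{*}}_{L^{2}(\nu)}^{2}-\norm{f^{*}}_{L^{2}(\nu)}^{2}.$$
It is therefore enough to show that $\sup_{\mathcal{H}}\abs{\mathcal{L}-\mathcal{L}_{m}}\leq\varepsilon/2$ with probability at least $1-\varrho$.

Let $K=(32DM_{p}/(\varepsilon\varrho))^{1/(p-1)}\geq D$, and replace every label by its image under $\Clip_{K}$. Since $\E{\abs{Y-\Clip_{K}(Y)}}\leq M_{p}K^{1-p}$, this changes $\mathcal{L}$ by at most $\varepsilon/8$, uniformly on $\mathcal{H}$. Outside an event of probability at most $\varrho/2$, it changes $\mathcal{L}_{m}$ uniformly by at most $4DM_{p}K^{1-p}/\varrho=\varepsilon/8$.

The truncated loss is bounded by $3DK$ and is $4K$-Lipschitz in the value of $g$. Take a net of radius $\varepsilon/(64K)$ from (N3). Passing from $g$ to the nearest point of the net changes the truncated difference by at most $\varepsilon/8$. By Hoeffding's inequality, at a fixed point of the net this difference exceeds $\varepsilon/8$ in absolute value with probability at most $2\exp(-m\varepsilon^{2}/(1152D^{2}K^{2}))$. For $m$ as stated, the sum of these probabilities over the net is at most $\varrho/2$. $\square$
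\end{proof}

\subsection{Discretization error}\label{sec:disc}

Assumption \ref{ass:model} is in force throughout this subsection. We begin with two estimates that do not use its tail condition. Let $z$ and $w$ be bounded measurable functions on $[0,t_{0}]\subseteq[0,1]$ with $z(t)=x+\int_{0}^{t}\mu(z(s))\,ds+w(t)$. Variation of constants gives
$$z(t)=w(t)+e^{tB}x+\int_{0}^{t}e^{(t-s)B}\left(b+Bw(s)\right)ds,$$
and hence
\begin{equation}\label{eq:flow}
\norm{z(t)}\leq2\kappa^{2}\Big(1+\norm{x}+\sup_{s\leq t}\norm{w(s)}\Big).
\end{equation}
For continuous martingales, the constant in the upper Burkholder--Davis--Gundy inequality in $L^{2n}$ is $O(\sqrt n)$; see \cite{CK}. Applying it to each coordinate of $M^{x}$, we obtain for every stopping time $\tau\leq1$ and every $n\in\N$
\begin{equation}\label{eq:bdg}
\Big\Vert\sup_{s\leq\tau}\norm{M^{x}_{s}}\Big\Vert_{L^{2n}}\leq Cd\sqrt{n}\,\norm{I^{x}_{\tau}}_{L^{n}}^{1/2}.
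\end{equation}

For $r\geq\kappa$, define the compact convex set
$$\mathcal{K}_{r}=(E\cap\Ball_{r})\times[0,r].$$

\begin{lem}\label{lem:tails}
Let $r\geq\kappa$. There is $\Lambda\in[1,r^{C}]$ such that for all $t\in[0,1]$ and $(x,y)\in\mathcal{K}_{r}$, the variables $S=S^{x}_{t}$ and $J=y+I^{x}_{t}$ satisfy
\begin{equation}\label{eq:tails}
\norm{J}_{L^{n}}\leq\Lambda n,\qquad\norm{S}_{L^{n}}\leq\Lambda n,\qquad\norm{S\,\bm1\{J\leq z\}}_{L^{n}}\leq\Lambda\sqrt{nz}
\end{equation}
for all $n\in\N$ and $z\geq1$.
\end{lem}
\begin{proof}
The tail condition gives $\norm{J}_{L^{n}}\leq r+\kappa n(1+r^{2})\leq r^{4}n$. By \eqref{eq:flow}, $\norm{S}\leq r^{5}(1+\sup_{s\leq t}\norm{M^{x}_{s}})$. The second bound follows from \eqref{eq:bdg} with $\tau=t$. For the third, take $\tau=t\wedge\inf\{s:I^{x}_{s}>z\}$. Then $I^{x}_{\tau}\leq z$, and $\tau=t$ on $\{J\leq z\}$. $\square$
\end{proof}

The next proposition is the main step. It relies on the factor $\sqrt n$, rather than $n$, in the last bound of \eqref{eq:tails}.

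\begin{prop}[Polynomial truncation]\label{prop:trunc}
Let $r\geq\kappa$, $\varepsilon\in(0,1)$ and $g\in\mathrm{BL}$. There are $n\leq(r/\varepsilon)^{C}$ and $F\in\mathcal{P}_{n}$ such that
$$\E{\abs{F(S^{x}_{t},y+I^{x}_{t})-g(S^{x}_{t})}}\leq\varepsilon\qquad\text{for all }t\in[0,1]\text{ and }(x,y)\in\mathcal{K}_{r}.$$
\end{prop}
\begin{proof}
With $\Lambda$ from Lemma \ref{lem:tails} and $C_{0}$ from Lemma \ref{lem:jackson}, put
$$\eta=\frac{\varepsilon}{6},\qquad y_{0}=\frac{32\Lambda}{\eta},\qquad k=\left\lceil\left(\frac{64C_{0}d^{2}\Lambda}{\eta}\right)^{2}y_{0}\right\rceil,\qquad r_{1}=64\Lambda\sqrt{ky_{0}}.$$
Then $\max\{d,1/\eta\}\leq k\leq(r/\varepsilon)^{C}$ and $C_{0}d^{2}r_{1}/k\leq\eta$. Let $q$ be the polynomial of Lemma \ref{lem:jackson} for the radius $r_{1}$ and the degree $k$.

\emph{Step 1: the cutoff.} Let $T_{k}$ be the Chebyshev polynomial of degree $k$, and put
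$$w(s)=\frac{1-T_{k}(1-2s)}{2k^{2}s}.$$
This is a polynomial of degree $k-1$, and $w(\sin^{2}\theta)=\sin^{2}(k\theta)/(k^{2}\sin^{2}\theta)$. Hence $w(0)=1$ and $0\leq w(s)\leq\min\{1,1/(k^{2}s)\}$ on $(0,1]$. Applying (P1) to $2w-1$ gives $1-w(s)\leq k^{2}s$ on $[0,1]$. Define
$$v(y)=w\left(\frac{y}{k^{2}y_{0}}\right),\qquad\chi(y)=\sum_{j=k}^{2k}\binom{2k}{j}v(y)^{j}\left(1-v(y)\right)^{2k-j}.$$
The degree of $\chi$ is at most $2k^{2}$. For $y\in[0,k^{2}y_{0}]$, the value $\chi(y)$ is the probability of at least $k$ successes in $2k$ trials with success probability $v(y)$. It follows that $\chi\leq4^{k}v^{k}$ there. Since the expected number of failures is $2k(1-v)$, it also follows that $1-\chi\leq2(1-v)$. Thus
\begin{equation}\label{eq:chi1}
0\leq\chi(y)\leq\min\left\{1,(4y_{0}/y)^{k}\right\},\qquad1-\chi(y)\leq2y/y_{0}\qquad\text{for }0\leq y\leq k^{2}y_{0}.
\end{equation}
By (P2),
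\begin{equation}\label{eq:chi2}
\abs{\chi(y)}\leq\left(\frac{4y}{k^{2}y_{0}}\right)^{2k^{2}}\qquad\text{for }y\geq k^{2}y_{0}.
\end{equation}
We take $F(x,y)=q(x)\chi(y)$, which belongs to $\mathcal{P}_{5k^{2}}$.

\emph{Step 2: the error.} Write $S=S^{x}_{t}$ and $J=y+I^{x}_{t}$, and consider the events
$$\Omega_{1}=\{\norm{S}\leq r_{1},\ J\leq k^{2}y_{0}\},\quad\Omega_{2}=\{\norm{S}>r_{1},\ J\leq k^{2}y_{0}\},\quad\Omega_{3}=\{J>k^{2}y_{0}\}.$$
On $\Omega_{1}$ we have $\abs{F(S,J)-g(S)}\leq\eta+2J/y_{0}$, and the mean of the right side is at most $2\eta$. By \eqref{eq:tails} with $n=1$,
$$\E{\abs{g(S)}\bm1_{\Omega_{2}\cup\Omega_{3}}}\leq\frac{\Lambda}{r_{1}}+\frac{\Lambda}{k^{2}y_{0}}\leq2\eta.$$

On $\Omega_{2}$ we have $\abs{q(S)}\leq(2\norm{S}/r_{1})^{k}$, and \eqref{eq:chi1} gives
$$0\leq\chi(J)\leq\sum_{l\geq0}4^{-lk}\,\bm1\{J\leq4^{l+2}y_{0}\}.$$
The last bound of \eqref{eq:tails} with $n=k$ therefore yields
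$$\E{\abs{F(S,J)}\bm1_{\Omega_{2}}}\leq\sum_{l\geq0}4^{-lk}\left(\frac{2\Lambda\sqrt{k\,4^{l+2}y_{0}}}{r_{1}}\right)^{k}=8^{-k}\sum_{l\geq0}2^{-lk}\leq\eta.$$

On $\Omega_{3}$ we use \eqref{eq:chi2} and $\abs{q(S)}\leq(1+2\norm{S}/r_{1})^{k}$. The Cauchy--Schwarz inequality and the first two bounds of \eqref{eq:tails} give
\begin{align*}
\E{\abs{F(S,J)}\bm1_{\Omega_{3}}}&\leq\left(1+\frac{2\norm{S}_{L^{2k}}}{r_{1}}\right)^{k}\left(\frac{4\norm{J}_{L^{4k^{2}}}}{k^{2}y_{0}}\right)^{2k^{2}}\\
&\leq(1+k)^{k}\left(\frac{16\Lambda}{y_{0}}\right)^{2k^{2}}\leq2^{-k^{2}}\leq\eta.
\end{align*}
The four contributions add up to at most $6\eta=\varepsilon$. $\square$
\end{proof}

\begin{rem}
The polynomial $F$ does not depend on the choice of a solution of \eqref{eq:sde}. By Lemma \ref{lem:moment}, the function $x\mapsto\E{g(S^{x}_{t})}$ is thus a locally uniform limit of polynomials that are the same for all solutions. So the law of $S^{x}_{t}$ is unique and weakly continuous in $x$, and both $f$ and the exact labels are well defined. Uniqueness under exponential moments is already contained in \cite[Lemma 4.1]{FL}.
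\end{rem}

The Euler scheme can leave $E$, and outside $E$ the matrix $A$ need not be positive semidefinite. We make two small changes to keep the scheme close to $E$. We remove the noise in directions where it is already small, and we add a weak drift towards $x_{*}$.

\begin{defn}[Regularized Euler scheme]\label{dfn:scheme}
Let $N\in\N$, $h=1/N$ and $\delta=h^{1/32}$. For $s\in\R$ and $z\in\R^{d}$ put
$$\vartheta_{\delta}(s)=\max\left\{\sqrt{\max\{s,0\}}-\delta,\,0\right\},\qquad\sigma_{\delta}(z)=\vartheta_{\delta}(A(z)),$$
where $\vartheta_{\delta}$ acts on the eigenvalues. Let $\widetilde\sigma:\R^{d}\to\R^{d\times d}$ be any measurable map with
\begin{equation}\label{eq:admissible}
\norm{\widetilde\sigma(z)-\sigma_{\delta}(z)}_{HS}\leq h\qquad\text{for }z\in\Ball_{N}.
\end{equation}
Let $\xi$ be obtained from a standard normal vector $\zeta$ in $\R^{d}$ by applying $\Clip_{N^{1/8}}$ to every coordinate, and let $\xi_{1},\dots,\xi_{N}$ be independent copies of $\xi$. Define $Z^{x}_{0}=x$ and
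\begin{equation}\label{eq:scheme}
Z^{x}_{n+1}=Z^{x}_{n}+\Delta(Z^{x}_{n},\xi_{n+1}),\qquad\Delta(z,\xi)=h\mu(z)+\delta h(x_{*}-z)+\sqrt h\,\widetilde\sigma(z)\xi.
\end{equation}
\end{defn}

One may take $\widetilde\sigma=\sigma_{\delta}$. The freedom in \eqref{eq:admissible} will later allow us to take a network instead. Each coordinate $\zeta^{(i)}$ of $\zeta$ satisfies $\mathbb{E}[|\zeta^{(i)}|^{2}\bm1\{|\zeta^{(i)}|>N^{1/8}\}]\leq h\,\mathbb{E}[|\zeta^{(i)}|^{10}]$. Consequently $\E{\xi}=0$ and
\begin{equation}\label{eq:xi}
\begin{gathered}
(1-Ch)\Id\preceq\E{\xi\xi^{*}}\preceq\Id,\qquad\E{\norm{\xi-\zeta}^{2}}\leq Cdh,\\
\E{\norm{\xi}^{3}}\leq Cd^{3/2},\qquad\sqrt h\norm{\xi}\leq\sqrt d\,\delta^{12}.
\end{gathered}
\end{equation}

For the rest of this subsection, $r\geq2\kappa$ is a radius and $Q$ denotes a number of the form $r^{C}$. It may change from line to line, but it never depends on $N$. The phrase ``for large $N$'' means for all $N\geq r^{C}$, with a suitable absolute constant $C$. Let $\pi$ be the nearest point projection onto $E$. It is used only in the analysis.

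If symmetric matrices $A_{1},A_{2}$ have orthonormal eigenvectors $u_{i},v_{j}$ with eigenvalues $s_{i},t_{j}$, then
$$\norm{\vartheta_{\delta}(A_{1})-\vartheta_{\delta}(A_{2})}_{HS}^{2}=\sum_{i,j}\left(\vartheta_{\delta}(s_{i})-\vartheta_{\delta}(t_{j})\right)^{2}\seq{u_{i},v_{j}}^{2}\leq\delta^{-2}\norm{A_{1}-A_{2}}_{HS}^{2},$$
because $\vartheta_{\delta}$ is $\delta^{-1}$-Lipschitz. Hence, for large $N$,
\begin{equation}\label{eq:siglip}
\norm{\widetilde\sigma(z)-\sigma_{\delta}(\pi z)}_{HS}\leq h+Q\delta^{-1}\dist(z,E)\qquad\text{if }\norm{\pi z}\leq r,\ \dist(z,E)\leq1.
\end{equation}

\begin{lem}\label{lem:dist}
For large $N$, every $z$ with $\norm{\pi z}\leq r$ and $\dist(z,E)\leq\delta^{4}$ satisfies
$$\E{\dist(z+\Delta(z,\xi),E)^{2}}\leq\dist(z,E)^{2}+Qh^{3/2}.$$
\end{lem}
\begin{proof}
Put $x=\pi z$ and $e=z-x$, and choose a unit vector $\hat e$ with $e=\norm{e}\hat e$. We construct a random point of $E$ that is close to $z+\Delta(z,\xi)$.

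Let $S=S^{x}$ be driven by $W$. Lemma \ref{lem:tails} and \eqref{eq:sde} give $\E{\norm{S_{s}-x}^{2}}\leq Qs$ for $s\leq1$. The operator H\"older inequality for the square root \cite[Theorem X.1.1]{Bhatia} gives
$$\norm{\sigma(S_{s})-\sigma(x)}^{2}\leq\norm{A(S_{s})-A(x)}\leq Q(1+\norm{S_{s}})\norm{S_{s}-x},$$
so $\E{\norm{\sigma(S_{s})-\sigma(x)}_{HS}^{2}}\leq Q\sqrt s$. The remainder $\Upsilon=S_{h}-x-h\mu(x)-\sigma(x)W_{h}$ therefore satisfies
\begin{equation}\label{eq:rem}
\norm{\E{\Upsilon}}\leq Qh^{3/2},\qquad\E{\norm{\Upsilon}^{2}}\leq Qh^{3/2}.
\end{equation}

Since $0\leq\vartheta_{\delta}(s)\leq\sqrt s$ for $s\geq0$, we can write $\sigma_{\delta}(x)=\sigma(x)\Gamma$ with a symmetric matrix $0\preceq\Gamma\preceq\Id$. Let $\zeta'$ be a standard normal vector independent of $(S,W)$, and put
$$\zeta=h^{-1/2}\Gamma W_{h}+(\Id-\Gamma^{2})^{1/2}\zeta'.$$
Then $\zeta$ is standard normal and $\E{W_{h}\mid\zeta}=\sqrt h\,\Gamma\zeta$. We may assume that $\xi$ is obtained by clipping this $\zeta$. As $E$ is closed and convex, the point
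$$\bar S=\E{S_{h}\mid\zeta}=x+h\mu(x)+\sqrt h\,\sigma_{\delta}(x)\zeta+\E{\Upsilon\mid\zeta}$$
lies in $E$. So does $S'=(1-\delta h)\bar S+\delta h(x_{*}+\hat e/\kappa)$. A direct calculation gives $z+\Delta(z,\xi)-S'=e+\Xi$, where
$$\Xi=h(B-\delta\Id)e-\frac{\delta h}{\kappa}\hat e+\delta h(\bar S-x)-\E{\Upsilon\mid\zeta}+\sqrt h\left(\widetilde\sigma(z)\xi-\sigma_{\delta}(x)\zeta\right).$$
The last term has mean zero. From \eqref{eq:xi}, \eqref{eq:siglip} and \eqref{eq:rem} we obtain
$$\seq{e,\E{\Xi}}\leq\kappa h\norm{e}^{2}-\frac{\delta h}{\kappa}\norm{e}+Qh^{3/2},\qquad\E{\norm{\Xi}^{2}}\leq Qh\delta^{-2}\norm{e}^{2}+Qh^{3/2}.$$
Therefore
$$\E{\norm{e+\Xi}^{2}}\leq\norm{e}^{2}+h\norm{e}\left(Q\delta^{-2}\norm{e}-\frac{2\delta}{\kappa}\right)+Qh^{3/2}.$$
Since $\norm{e}\leq\delta^{4}$, the expression in parentheses is negative for large $N$. $\square$
\end{proof}

\begin{thm}\label{thm:weak}
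There is an absolute constant $C$ with the following property. Under Assumption \ref{ass:model} with $T=1$, for $\varepsilon\in(0,1)$ and $N\geq(\kappa/\varepsilon)^{C}$, every scheme of Definition \ref{dfn:scheme} satisfies
$$\sup_{x\in E\cap\Ball_{\kappa}}\ \sup_{g\in\mathrm{BL}}\ \abs{\E{g(Z^{x}_{N})}-\E{g(S^{x}_{1})}}\leq\varepsilon.$$
\end{thm}
\begin{proof}
Put $\eta=\varepsilon/16$ and $r=\kappa^{8}/\eta$. Since $r\leq(\kappa/\varepsilon)^{C}$, it suffices to prove the claim for large $N$. Fix $x$ and $g$, and write $Z_{n}=Z^{x}_{n}$. Define
$$J_{0}=0,\qquad J_{n+1}=J_{n}+h\Tr A(\pi Z_{n}).$$
Let $\tau$ be the first $n\leq N$ at which one of the inequalities
\begin{equation}\label{eq:exit}
\norm{\pi Z_{n}}>r,\qquad J_{n}>r,\qquad\dist(Z_{n},E)>\delta^{4}
\end{equation}
holds, and let $\tau=N$ if there is no such $n$. For $n<\tau$ the point $(Z_{n},J_{n})$ is within $\delta^{4}$ of $\mathcal{K}_{r}$. By \eqref{eq:xi}, the next increment has length at most $Q\delta^{12}$. Thus, for large $N$, all points $(Z_{n},J_{n})$ with $n\leq\tau$, and the segments between them, are within $2\delta^{4}$ of $\mathcal{K}_{r}$.

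\emph{Step 1: polynomial solutions.} Let $F\in\mathcal{P}_{k}$ with $k\leq Q$, put $u(t,\cdot)=e^{(1-t)G}F$, and suppose that $\abs{u}\leq Q$ on $[0,1]\times\mathcal{K}_{r}$. We claim that for large $N$
\begin{equation}\label{eq:dynkin}
\abs{\E{u(\tau h,Z_{\tau},J_{\tau})}-u(0,x,0)}\leq Q\delta.
\end{equation}
The set $\mathcal{K}_{r}$ contains a ball of radius $1/\kappa$, and $u(t,\cdot)$ has degree at most $k$. By Lemma \ref{lem:markov}, for large $N$ all derivatives of $u$ in $(x,y)$ of order at most six are bounded by $Q$ within distance $2\delta^{4}$ of $\mathcal{K}_{r}$. The equation $\partial_{t}u+Gu=0$ is an identity of polynomials, so it holds on all of $\R^{d+1}$. Hence all derivatives of $u$ in $(t,x,y)$ of order at most three are bounded by $Q$ on the same neighbourhood.

For $n<\tau$, inequality \eqref{eq:siglip} and the bound $\norm{\sigma_{\delta}-\sigma}\leq\delta$ on $E$ give
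\begin{equation}\label{eq:coef}
\norm{\widetilde\sigma(Z_{n})\widetilde\sigma(Z_{n})^{*}-A(\pi Z_{n})}\leq Q\delta,\qquad\norm{A(\pi Z_{n})-A(Z_{n})}\leq Q\delta.
\end{equation}
Condition on $\xi_{1},\dots,\xi_{n}$, and consider the increment $(h,Z_{n+1}-Z_{n},J_{n+1}-J_{n})$. By \eqref{eq:xi} and \eqref{eq:coef}, its mean is within $Qh\delta$ of $h(1,\mu(Z_{n}),\Tr A(Z_{n}))$. Its matrix of second moments is within $Qh\delta$ of the block diagonal matrix with blocks $0$, $hA(Z_{n})$, $0$. Its third absolute moment is at most $Qh^{3/2}$. By Taylor's formula, the conditional mean of the increment of $u$ is within $Qh\delta$ of
$$h(\partial_{t}u+Gu)(nh,Z_{n},J_{n})=0.$$
Summing over $n<\tau$ proves \eqref{eq:dynkin}.

\emph{Step 2: exit probabilities.} Lemma \ref{lem:dist} gives $\E{\dist(Z_{\tau},E)^{2}}\leq Qh^{1/2}=Q\delta^{16}$. For large $N$ it follows that
$$\PP{\dist(Z_{\tau},E)>\delta^{4}}\leq Q\delta^{8}\leq\eta.$$

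Next apply Step 1 to the polynomial $F=y$. By Lemma \ref{lem:moment}, $u(t,z,y)=y+\E{I^{z}_{1-t}}$ for $(z,y)\in\mathcal{K}_{r}$, and this value lies in $[y,Q]$. The derivative bounds give $u(\tau h,Z_{\tau},J_{\tau})\geq J_{\tau}-Q\delta^{4}$. For large $N$, \eqref{eq:dynkin} and the tail condition now yield
$$\E{J_{\tau}}\leq\E{I^{x}_{1}}+1\leq\kappa^{4},\qquad\text{so that}\qquad\PP{J_{\tau}>r}\leq\eta.$$

The martingale $\widetilde M_{n}=\sum_{j<n\wedge\tau}\sqrt h\,\widetilde\sigma(Z_{j})\xi_{j+1}$ satisfies $\mathbb{E}[\Vert\widetilde M_{N}\Vert^{2}]\leq\E{J_{\tau}}+Q\delta\leq2\kappa^{4}$ by \eqref{eq:coef}. Doob's inequality gives $\mathbb{E}[\max_{n}\Vert\widetilde M_{n}\Vert]\leq3\kappa^{2}$. On $[0,\tau h]$, the step function $z(t)=Z_{\lfloor t/h\rfloor}$ satisfies $z(t)=x+\int_{0}^{t}\mu(z(s))\,ds+w(t)$ with $\norm{w(t)}\leq\max_{n}\Vert\widetilde M_{n}\Vert+Q\delta$. By \eqref{eq:flow}, for large $N$,
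$$\E{\norm{\pi Z_{\tau}}}\leq1+2\kappa^{2}(2+\kappa+3\kappa^{2})\leq\kappa^{8},\qquad\text{so that}\qquad\PP{\norm{\pi Z_{\tau}}>r}\leq\eta.$$
Let $\Omega_{0}$ be the event that none of the inequalities \eqref{eq:exit} holds at $n=\tau$. We have shown that $\PP{\Omega_{0}}\geq1-3\eta$. On $\Omega_{0}$ we have $\tau=N$.

\emph{Step 3: conclusion.} Take $F$ from Proposition \ref{prop:trunc} with accuracy $\eta$. Since $1/\eta\leq r$, it belongs to $\mathcal{P}_{k}$ for some $k\leq Q$. By Lemma \ref{lem:moment}, the corresponding $u$ satisfies
$$\abs{u(t,z,y)-\E{g(S^{z}_{1-t})}}\leq\eta\qquad\text{for }t\in[0,1],\ (z,y)\in\mathcal{K}_{r}.$$
In particular $\abs{u}\leq2$ there, so Step 1 applies. For large $N$, the derivative bounds show that $\abs{u(\tau h,Z_{\tau},J_{\tau})-g(Z_{N})}$ is at most $2\eta$ on $\Omega_{0}$ and at most $4$ everywhere. Together with \eqref{eq:dynkin}, this gives for large $N$
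$$\abs{\E{g(Z_{N})}-\E{g(S^{x}_{1})}}\leq2\eta+12\eta+Q\delta+\eta\leq\varepsilon.\qquad\square$$
\end{proof}

\subsection{Approximation error}

We first pass from bounded test functions to the initial function. No moments of the scheme are needed for this.

\begin{prop}\label{prop:labels}
Under Assumptions \ref{ass:model} and \ref{ass:payoff}, there is a constant $C$, depending only on $p$ and $c$, with the following property. For $\varepsilon\in(0,1)$ there are integers $H,N\in[\kappa,(\kappa/\varepsilon)^{C}]$ such that
$$\sup_{x\in\mathcal{X}}\abs{\E{\psi(Z^{x}_{N})}-f(x,1)}\leq\varepsilon$$
for every scheme of Definition \ref{dfn:scheme} and every measurable $\psi:\R^{d}\to[-H,H]$ with $\abs{\psi-\varphi_{H}}\leq1/H$ on $\Ball_{H}$.
\end{prop}
\begin{proof}
Let $H\geq\kappa$. Let $g$ be the composition of $\varphi_{H}$ with the projection onto $\Ball_{H}$, and put $\omega(z)=\min\{1,\max\{\norm{z}-H+1,0\}\}$. Both $H^{-c}g$ and $\omega$ belong to $\mathrm{BL}$, and
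$$\abs{\psi-g}\leq H^{-1}+2H\omega,\qquad\abs{\varphi-g}\leq H^{1-p}\abs{\varphi}^{p}+2H\omega.$$
Lemma \ref{lem:tails} with $r=\kappa$ gives $\E{\omega(S^{x}_{1})}\leq4H^{-2}\E{\norm{S^{x}_{1}}^{2}}\leq\kappa^{C}H^{-2}$. Choose the least $N\geq\kappa$ allowed by Theorem \ref{thm:weak} for the accuracy $H^{-c-1}$. Then
$$\abs{\E{g(Z^{x}_{N})}-\E{g(S^{x}_{1})}}\leq H^{-1},\qquad\E{\omega(Z^{x}_{N})}\leq\kappa^{C}H^{-2}.$$
Since $p\leq2$, the total error is at most $\kappa^{C}H^{1-p}$. It remains to take $H=\lceil(\kappa^{C}/\varepsilon)^{1/(p-1)}\rceil$. $\square$
\end{proof}

\begin{lem}\label{lem:root}
For $N\geq\kappa$ there is a network $\widetilde\sigma$ of size at most $N^{C}$ that satisfies \eqref{eq:admissible}.
\end{lem}
\begin{proof}
Choose $\Lambda\in[1,N^{C}]$ such that $\bar A=A/\Lambda$ satisfies $\Vert\bar A\Vert_{HS}\leq1/2$ on $\Ball_{N}$. On $[-1,1]$, the function $s\mapsto\vartheta_{\delta}(\Lambda s)$ is bounded by $\Lambda$ and is $\Lambda/\delta$-Lipschitz. Its Bernstein polynomial
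$$\sum_{j=0}^{n}c_{j}s^{j}=2^{-n}\sum_{j=0}^{n}\binom nj\vartheta_{\delta}\left(\Lambda\Big(\frac{2j}{n}-1\Big)\right)(1+s)^{j}(1-s)^{n-j}$$
has error at most $\Lambda/(\delta\sqrt n)$ on this interval, and $\sum_{j}\abs{c_{j}}\leq2^{n}\Lambda$. Hence, for some $n\leq N^{C}$,
$$\Big\Vert\sum_{j=0}^{n}c_{j}\bar A(z)^{j}-\sigma_{\delta}(z)\Big\Vert_{HS}\leq\frac h2\qquad\text{for }z\in\Ball_{N}.$$

Put $\gamma=h/(4n2^{n}\Lambda)$, so that $\log(1/\gamma)\leq N^{C}$. By (N1) and (N2), a network $\widehat A_{1}$ of size at most $N^{C}$ approximates $\bar A$ on $\Ball_{N}$ with Hilbert--Schmidt error at most $\gamma$. Another network of this size multiplies two matrices of Hilbert--Schmidt norm at most one with the same error. Let $\widehat A_{j+1}$ be the approximate product of $\widehat A_{j}$ and $\widehat A_{1}$, and let $\widehat A_{0}=\Id$. By induction,
$$\Vert\widehat A_{j}-\bar A^{j}\Vert_{HS}\leq2j\gamma\leq\tfrac12\qquad\text{on }\Ball_{N},\quad1\leq j\leq n.$$
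Thus $\widetilde\sigma=\sum_{j}c_{j}\widehat A_{j}$ satisfies \eqref{eq:admissible}. Multiplication by $c_{j}$ can be carried out exactly in $C(n+\log N)$ layers with weights in $[-2,2]$. The size bound follows from (N1). $\square$
\end{proof}

\begin{thm}\label{thm:approx}
Under Assumptions \ref{ass:model} and \ref{ass:payoff}, there is a constant $C$, depending only on $p$ and $c$, with the following property. For every $\varepsilon\in(0,1)$ there is a clipped network $\Phi\in\mathcal{N}_{a,R,D}$ such that
$$\sup_{x\in\mathcal{X}}\abs{\Phi(x)-f(x,T)}\leq\varepsilon,\qquad\max\{P(a),R,D\}\leq(\kappa/\varepsilon)^{C}.$$
\end{thm}
\begin{proof}
Take $H$ and $N$ from Proposition \ref{prop:labels} for the accuracy $\varepsilon/2$, and run the scheme with the network $\widetilde\sigma$ of Lemma \ref{lem:root}. For a fixed value of $\bm\xi=(\xi_{1},\dots,\xi_{N})$, put
$$\Phi_{\bm\xi}(x)=\Clip_{H}\left(\Psi_{H}(Z^{x}_{N})\right).$$
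The vectors $\xi_{n}$ are bounded. By \eqref{eq:scheme} and (N1), $\Phi_{\bm\xi}$ is therefore a network of size at most $s=(\kappa/\varepsilon)^{C}$ for every value of $\bm\xi$. Its mean is within $\varepsilon/2$ of $f(\cdot,1)$ on $\mathcal{X}$.

A network of size at most $s$ is $s^{2s}$-Lipschitz, and so is a mean of such networks. Choose a net in $\mathcal{X}$ of radius $\varepsilon s^{-2s}/8$ with at most $(24\kappa s^{2s}/\varepsilon)^{d}$ points. Consider the average of $n$ independent copies of $\Phi_{\bm\xi}$. By Hoeffding's inequality, at a fixed point it differs from its mean by more than $\varepsilon/4$ with probability at most $2\exp(-n\varepsilon^{2}/(32H^{2}))$. For some $n\leq(\kappa/\varepsilon)^{C}$, there is therefore a realization for which the difference is at most $\varepsilon/4$ on the whole net. For this realization the difference is at most $\varepsilon/2$ on $\mathcal{X}$.

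By (N1), this average is a network of size at most $(\kappa/\varepsilon)^{C}$. The moment condition gives $\abs{f(\cdot,1)}\leq\kappa$ on $\mathcal{X}$, so clipping at $D=\kappa$ does not increase the error. $\square$
\end{proof}

\subsection{Estimation error}\label{sec:est}

For a general polynomial diffusion, exact samples of $S^{x}_{T}$ are not available. We therefore state the final result for simulated labels as well.

\begin{thm}\label{thm:total}
Assume Setting \ref{set:erm} and Assumptions \ref{ass:model} and \ref{ass:payoff}. There is a constant $C$, depending only on $p$ and $c$, with the following property. For every $\varepsilon\in(0,1)$ there are integers $H,N$ and a class $\mathcal{H}=\mathcal{N}_{a,R,D}$, none of which depends on $\nu$, such that
$$\max\{P(a),R,D,H,N\}\leq(\kappa/\varepsilon)^{C}.$$
For every $\varrho\in(0,1)$ and $m\geq(\kappa/(\varepsilon\varrho))^{C}$, with probability at least $1-\varrho$ every empirical risk minimizer satisfies
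$$\norm{f_{m,\mathcal{H}}-f(\cdot,T)}_{L^{2}(\nu)}^{2}\leq\varepsilon.$$
This holds for exact labels. It also holds for the labels $Y=\varphi_{H}(Z^{X}_{N})$ produced by any scheme of Definition \ref{dfn:scheme} whose noise is independent of $X$.
\end{thm}
\begin{proof}
Put $\eta=\sqrt\varepsilon/4$. Take $H,N$ from Proposition \ref{prop:labels} and $\Phi\in\mathcal{H}$ from Theorem \ref{thm:approx}, both for the accuracy $\eta$. We may assume $R\geq2$. For both kinds of labels, the regression function $f^{*}$ is bounded and within $\eta$ of $f(\cdot,T)$ on $\mathcal{X}$. Hence $\norm{\Phi-f^{*}}_{L^{2}(\nu)}\leq2\eta$. In both cases we also have $\E{\abs{Y}^{p}}\leq H^{2}$. Proposition \ref{prop:gen} with accuracy $\eta^{2}$ gives $\norm{f_{m,\mathcal{H}}-f^{*}}_{L^{2}(\nu)}^{2}\leq5\eta^{2}$ with probability at least $1-\varrho$. On this event,
$$\norm{f_{m,\mathcal{H}}-f(\cdot,T)}_{L^{2}(\nu)}\leq(\sqrt5+1)\eta\leq\sqrt\varepsilon.\qquad\square$$
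\end{proof}

\subsection{Important cases of polynomial Kolmogorov equations}

The next proposition shows that the tail condition, and on compact sets also the flow condition, need not be checked for the main classes of models.

\begin{prop}\label{prop:verify}
Assume Setting \ref{set:pde} and the size condition of Assumption \ref{ass:model}, with $\kappa\geq\max\{2,d,T\}$. Then Assumption \ref{ass:model} holds with $\kappa^{C}$ in place of $\kappa$ in each of the following situations.
\begin{enumerate}
\item[(a)] The flow condition holds and $\Tr A(x)\leq\kappa(1+\norm{x})$ on $E$.
\item[(b)] The flow condition holds and $A$ is affine.
\item[(c)] $E\subseteq\Ball_{\kappa}$.
\end{enumerate}
\end{prop}
\begin{proof}
(a) As before we may assume $T=1$. By \eqref{eq:flow},
$$I^{x}_{1}\leq\kappa^{5}\Big(1+\norm{x}+\sup_{s\leq1}\norm{M^{x}_{s}}\Big).$$
The number $\iota=\norm{I^{x}_{1}}_{L^{n}}$ is finite, and \eqref{eq:bdg} gives $\iota\leq\kappa^{5}(1+\norm{x})+C\kappa^{6}\sqrt{n\iota}$. Hence $\iota\leq2\kappa^{5}(1+\norm{x})+C\kappa^{12}n$, which implies the tail condition.

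(b) Here $\Tr A(x)\leq\kappa^{3}(1+\norm{x})$, so (a) applies.

(c) The mean $\E{S^{x}_{t}}$ lies in $\Ball_{\kappa}$, and it equals $e^{tB}x$ plus a vector that does not depend on $x$. Taking $x=x_{*}\pm v/\kappa$ for a unit vector $v$ gives $\norm{e^{tB}v}\leq\kappa^{2}$. Moreover $\Tr A\leq\kappa^{C}$ on $E$, so (a) applies. $\square$
\end{proof}

\begin{cor}\label{cor:lip}
In each situation of Proposition \ref{prop:verify}, let $\mathcal{X}\subseteq E\cap\Ball_{\kappa}$ be compact. Let $\varphi$ be a $\kappa$-Lipschitz network of size at most $\kappa$ with $\abs{\varphi(0)}\leq\kappa$. Then the conclusions of Theorems \ref{thm:approx} and \ref{thm:total} hold with an absolute constant $C$.
\end{cor}
\begin{proof}
Lemma \ref{lem:tails} gives $\E{\varphi(S^{x}_{T})^{2}}\leq\kappa^{C}$ on $\mathcal{X}$. The function $\varphi_{H}$ is itself a $\kappa$-Lipschitz network of size at most $H^{C}$. So Assumption \ref{ass:payoff} holds for $\kappa^{C}$, with $p=2$ and an absolute $c$. $\square$
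\end{proof}

\begin{case}[Wright--Fisher and Jacobi equations]\label{case:compact}
Let $E=\{x\in[0,\infty)^{d}:\sum_{i}x_{i}\leq1\}$, and put $x_{0}=1-\sum_{i=1}^{d}x_{i}$ and $\partial_{0}=0$. For arbitrary resampling rates $\alpha_{ij}\geq0$ and mutation rates $\lambda_{ij}\geq0$, consider the generator
$$\frac12\sum_{0\leq i<j\leq d}\alpha_{ij}x_{i}x_{j}(\partial_{i}-\partial_{j})^{2}+\sum_{i\neq j}\lambda_{ij}x_{i}(\partial_{j}-\partial_{i}).$$
Alternatively, let $E=\Ball_{1}$ and $A(x)=(1-\norm{x}^{2})A_{0}$ with $A_{0}\succeq0$, and let $\mu$ be any affine map with $\seq{x,\mu(x)}\leq0$ on the unit sphere.
\end{case}

Both generators satisfy the positive maximum principle on $E$, so $E$-valued solutions exist; see \cite[Theorem 4.5.4]{EK} and \cite[Section 6]{FL}. Both state spaces contain a ball of radius $1/(4d)$. Thus Proposition \ref{prop:verify}(c) applies, with $\kappa$ polynomial in $d$, $T$ and the largest coefficient. No lower bound on the mutation rates or on the mean reversion is required, and the boundary may be absorbing.

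We now turn to stochastic volatility. Fix $L\geq1$ and $T>0$, and let $n$ be the number of assets. The vector $U$ consists of the logarithms of the discounted prices.

\begin{case}[Multi-asset Heston equations]\label{case:heston}
Let $E=\R^{n}\times[0,\infty)^{n}$ and $\mathcal{X}=[-L,L]^{n}\times[0,L]^{n}$. Let $W_{0},\dots,W_{n}$ be independent Brownian motions in $\R^{n+1}$, and put $V_{0}\equiv1$. For $i,j=1,\dots,n$ let
\begin{align*}
dV_{j}&=(\alpha_{j}-\lambda_{j}V_{j})\,dt+\gamma_{j}\sqrt{V_{j}}\,dW_{j,1},\\
dU_{i}&=-\frac12\sum_{j=0}^{n}\norm{\beta_{ij}}^{2}V_{j}\,dt+\sum_{j=0}^{n}\sqrt{V_{j}}\seq{\beta_{ij},dW_{j}}.
\end{align*}
Here $\alpha_{j},\lambda_{j},\gamma_{j}\in[0,L]$, and the vectors $\beta_{ij}\in\R^{n+1}$ satisfy $\sum_{j=0}^{n}\norm{\beta_{ij}}^{2}\leq L$. There is no condition on the Feller indices $2\alpha_{j}/\gamma_{j}^{2}$. If $\beta_{ij}=0$ for all $j\geq1$, this is the Black--Scholes model with an arbitrary correlation matrix.
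\end{case}

\begin{case}[Wishart equations]\label{case:wishart}
Identify the symmetric $n\times n$ matrices with a Euclidean space through the Hilbert--Schmidt norm. Let $E=\R^{n}\times\{V\succeq0\}$ and $\mathcal{X}=[-L,L]^{n}\times\{0\preceq V\preceq L\,\Id\}$. For independent Brownian motions $W$ in $\R^{n\times n}$ and $W'$ in $\R^{n}$, let
\begin{align*}
dV&=(\Theta_{0}+\Theta V+V\Theta^{*})\,dt+\sqrt V\,dW\,\Sigma+\Sigma^{*}\,dW^{*}\sqrt V,\\
dU&=-\tfrac12\,\mathrm{diag}(V)\,dt+\sqrt V\left(dW\rho+\sqrt{1-\norm{\rho}^{2}}\,dW'\right).
\end{align*}
Here $\rho\in\R^{n}$ has norm at most one, $\norm{\Theta_{0}},\norm{\Theta},\norm{\Sigma}\leq L$, and $\Theta_{0}\succeq(n-1)\Sigma^{*}\Sigma$. The last inequality is the admissibility condition of \cite{CFMT}, which guarantees existence.
\end{case}

We consider the two options studied in \cite{XiaoWang}, written in logarithmic prices.

\begin{example}[Basket calls and calls on the maximum]\label{ex:calls}
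For $c_{1},\dots,c_{n},K_{0}\in[0,L]$, let
$$\varphi(u,v)=\max\Big\{\sum_{i=1}^{n}c_{i}e^{u_{i}}-K_{0},\,0\Big\}\quad\text{or}\quad\varphi(u,v)=\max\Big\{\max_{1\leq i\leq n}c_{i}e^{u_{i}}-K_{0},\,0\Big\}.$$
\end{example}

\begin{prop}\label{prop:calls}
Consider Case \ref{case:heston} or Case \ref{case:wishart} with an initial function from Example \ref{ex:calls}. There is a constant $C$, depending only on $L$ and $T$, such that the conclusion of Theorem \ref{thm:total} holds with
$$\max\{P(a),R,D,H,N\}\leq(2n/\varepsilon)^{C}\qquad\text{for all}\qquad m\geq(2n/(\varepsilon\varrho))^{C}.$$
\end{prop}
\begin{proof}
\emph{The model.} In both cases $A$ is affine, with coefficients bounded by a polynomial in $n$ and $L$. The set $E$ contains the unit ball about $(0,(1,\dots,1))$ or $(0,\Id)$, respectively. In Case \ref{case:heston}, the matrix $B$ is block triangular with diagonal blocks $0$ and $-\mathrm{diag}(\lambda_{j})$, and its remaining block has norm at most $L\sqrt n$. Hence $\norm{e^{tB}}\leq1+TL\sqrt n$. In Case \ref{case:wishart} we have $\norm{B}\leq2L+1$. By Proposition \ref{prop:verify}(b), Assumption \ref{ass:model} holds with some $\kappa\leq(2n)^{C}$. We may assume $\kappa\geq L$.

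\emph{The moment condition.} Put $p=1+\min\{1,T^{-1}e^{-8L^{3}T}\}$. It suffices to bound $\E{e^{pU_{i}(T)}}$, for starting points in $\mathcal{X}$, by a constant that depends only on $L$ and $T$.

In Case \ref{case:heston}, put $\omega_{j}=\norm{\beta_{ij}}^{2}$ and $\psi(t)=(p-1)\int_{0}^{T-t}e^{3L^{3}s}\,ds\in[0,1]$. Consider
$$O_{t}=\exp\Big(pU_{i}(t)+\psi(t)\sum_{j=1}^{n}\omega_{j}V_{j}(t)\Big).$$
By It\^o's formula, the drift of $O$ divided by $O$ is
$$\frac{p(p-1)}{2}\omega_{0}+\psi\sum_{j=1}^{n}\omega_{j}\alpha_{j}+\sum_{j=1}^{n}\omega_{j}V_{j}\left[\psi'-\lambda_{j}\psi+\frac{p(p-1)}{2}+p\gamma_{j}\beta_{ij,1}\psi+\frac12\gamma_{j}^{2}\omega_{j}\psi^{2}\right].$$
The bracket is at most $\psi'+(p-1)+3L^{3}\psi=0$. The other terms add up to at most $2L^{2}$.

In Case \ref{case:wishart}, let $e_{i}$ be the $i$-th unit vector, and put $\Theta_{1}=\Theta+p\Sigma^{*}\rho e_{i}^{*}$ and $\Theta_{2}=\Theta_{1}+L^{2}\Id$. Define
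$$\psi(t)=(p-1)\int_{0}^{T-t}e^{s\Theta_{2}^{*}}e_{i}e_{i}^{*}e^{s\Theta_{2}}\,ds,\qquad O_{t}=\exp\left(pU_{i}(t)+\Tr(\psi(t)V(t))\right).$$
Since $\norm{\Theta_{2}}\leq4L^{2}$, we have $\psi\succeq0$ and $\Tr\,\psi\leq1$. The drift of $O$ divided by $O$ is
$$\Tr(\psi\Theta_{0})+\Tr\left(V\left[\psi'+\psi\Theta_{1}+\Theta_{1}^{*}\psi+2\psi\Sigma^{*}\Sigma\psi+\frac{p(p-1)}{2}e_{i}e_{i}^{*}\right]\right).$$
As $\psi\Sigma^{*}\Sigma\psi\preceq L^{2}\psi$, the bracket is at most $\psi'+\psi\Theta_{2}+\Theta_{2}^{*}\psi+(p-1)e_{i}e_{i}^{*}=0$ in the semidefinite order. The first term is at most $L$.

In both cases $e^{-2L^{2}t}O_{t}$ is a nonnegative local supermartingale, and $O_{0}\leq e^{3L^{2}}$. Since $\psi(T)=0$, we obtain $\E{e^{pU_{i}(T)}}\leq e^{3L^{2}+2L^{2}T}$.

\emph{The approximation condition.} Let $H\geq\kappa$. Since $K_{0}\leq H$, the function $\varphi_{H}$ does not change if every term $c_{i}e^{u_{i}}$ is replaced by $\min\{c_{i}e^{u_{i}},2H\}$. These univariate functions are bounded by $2H$ and are $2H$-Lipschitz, so $\varphi_{H}$ is $2nH$-Lipschitz. Their piecewise linear interpolants on $[-H,H]$ with $\lceil4nH^{3}\rceil$ equal subintervals have error at most $1/(nH)$. The interpolants, sums, maxima and $\Clip_{H}$ are represented exactly by networks. Since $n\leq H$, (N1) gives the approximation condition with an absolute constant $c$.

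The claim now follows from Theorem \ref{thm:total}. $\square$
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Under Assumptions \ref{ass:model} and \ref{ass:payoff}, ERM over clipped ReLU networks solves the Kolmogorov equation of a polynomial diffusion on a convex set with polynomially many parameters, samples and time steps. The result covers the Heston, Wishart, Wright--Fisher and Jacobi models of Cases \ref{case:compact}--\ref{case:wishart}, with no condition that keeps the process away from the boundary. The proof needs neither a Lipschitz diffusion coefficient nor ellipticity. It uses the preservation of polynomials by the equation, together with a truncation that is itself a polynomial.

The results have three limitations. The exponents produced by the proofs are large, and we have not tried to optimize them. As in \cite{Berner,XiaoWang}, we do not analyse the cost of finding an empirical risk minimizer. Finally, the tail condition excludes polynomial diffusions whose integrated variance has lognormal tails. The Black--Scholes model is covered after taking logarithms, but we do not prove polynomial bounds for a general diffusion matrix of quadratic growth on an unbounded state space.

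\end{document}
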